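# A short proof of the oracle property of penalized robust Bregman divergence estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Shen (2023) showed that a robust Bregman divergence combined with a weighted $L_1$ penalty yields an estimate with the oracle property. We give a short, self-contained proof of their result. The criterion is minimized over a small $L_1$ ball around the true parameter, and one coordinate of the minimizer is moved toward its true value. The resulting inequality gives exact sparsity, the rate of convergence and the existence of an unconstrained local minimizer. No oracle subproblem, dual certificate, sufficient optimality condition or higher-order expansion of the criterion is needed. One argument covers both $p_n\approx n$ and $p_n\gg n$, and convexity serves only to make the local minimizer global.

**Keywords** Bregman divergence · Local minimizer · Oracle property · Penalization · Robust estimation

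## 1 Introduction

Regression data often contain many candidate variables, few relevant ones, and some outlying observations. A common response is to combine a robust loss with a penalty that sets coefficients to zero. The usual benchmark for such a method is the oracle property (Fan & Li, 2001; Zou, 2006): irrelevant variables are discarded with probability tending to one, and the remaining estimates are asymptotically normal, as they would be in the true submodel.

Zhang et al. (2010) studied this property for Bregman divergences (BD), and Avella-Medina and Ronchetti (2018) for robust quasi-likelihood. Zhang, Zhu and Shen (2023), cited below as ZZS, introduced the robust-BD losses, which need not be convex. Their main result is the oracle property in their Theorem 2. Their Theorem 1 supplies the local minimizer to which it applies, and their Theorem 6 is the version for convex losses when the number of variables $p_n$ far exceeds the sample size $n$.

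Two routes to such results are well established. The first expands the criterion on a small sphere to locate a minimizer, and then proves sparsity separately (Fan & Li, 2001; Fan & Peng, 2004). The second solves the problem on the true submodel, and then certifies that this solution also solves the full problem. It is often called the primal–dual witness method (Wainwright, 2009; Fan & Lv, 2011; Loh, 2017; Loh & Wainwright, 2017). ZZS take the first route for $p_n\approx n$ and the second for $p_n\gg n$.

This paper replaces both by a single necessary condition for a minimum.

- Section 2 derives the condition. It holds even on the boundary of an $L_1$ ball centered at the true parameter, so sparsity can be proved before the rate of convergence is known.
- Section 3 obtains Theorems 1 and 2 of ZZS, with several hypotheses removed, and compares the argument with earlier ones.
- Section 4 obtains their Theorem 6, and a local version that needs no convexity. The printed statement of that theorem omits a smoothness condition on which its proof relies. We retain this condition, and show that the statement is false if it is simply deleted.

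The ingredients have precedents. That a coefficient vanishes when the slope of the penalty exceeds that of the loss is the idea of Lemma 1 of Fan and Li (2001). Testing first-order optimality in the direction of the true parameter, and showing that a constrained minimizer is interior, are devices of Loh and Wainwright (2015) and Loh (2017); the latter is the closest earlier work on robust losses. Nishiyama (2026) minimizes over an $L_1$ neighborhood of a pilot estimate, with fixed sparsity and a localized witness construction. Kuchibhotla (2018) advocates separating deterministic arguments from probability bounds, as we do. Our contribution is to apply first-order optimality *one coordinate at a time at the constrained minimizer*, which makes the witness unnecessary.

Section 5 discusses limitations. Conditions and proofs are in Appendix 1.1, and the counterexample is in Appendix 1.2.

## 2 Penalized robust-BD estimation

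Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^{p_n}\times\mathbb R$, whose law may depend on $n$. Write $Z=(1,X^T)^T$, and likewise $Z_i$. For a known link $F$ and variance function $V$, the model is

$$
m(X)=\mathrm E(Y\mid X)=F^{-1}(Z^T\beta^*),\qquad \operatorname{var}(Y\mid X)=V(m(X)). \tag{1}
$$

Coordinates are numbered from $0$, the intercept. The coefficients $\beta^*_1,\dots,\beta^*_{s_n}$ are non-zero, and the later ones vanish. The index sets $\mathrm I=\{0,\dots,s_n\}$ and $\mathrm{II}=\{s_n+1,\dots,p_n\}$ are used as subscripts for subvectors.

The criterion is

$$
\ell_n(\beta)=L_n(\beta)+\sum_{j=1}^{p_n}\tau_j|\beta_j|,\qquad
L_n(\beta)=\frac1n\sum_{i=1}^n\rho_q\big(Y_i,F^{-1}(Z_i^T\beta)\big)\,w(X_i), \tag{2}
$$

where $w\ge0$ is a given function. The penalty levels $\tau_j\ge0$, written $\lambda_nw_{n,j}$ in ZZS, may depend on the data in any way. Put $\tau_0=0$ and

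$$
a_n=\max_{j\in\mathrm I}\tau_j,\qquad b_n=\min_{j\in\mathrm{II}}\tau_j .
$$

### 2.1 The robust loss

Let $r(y,\mu)=(y-\mu)/\sqrt{V(\mu)}$. For a concave function $q$ and an odd function $\psi$, the robust-BD of ZZS is

$$
\rho_q(y,\mu)=\int_y^\mu\psi(r(y,t))\,q''(t)\sqrt{V(t)}\,dt-G(\mu),
$$

where $G'=g_1q''\sqrt V$ and $g_1(m(X))=\mathrm E\{\psi(r(Y,m(X)))\mid X\}$. Let $\mathrm p_k(y;\theta)$ be the $k$th derivative of $\rho_q(y,F^{-1}(\theta))$ in $\theta$. With $\mu=F^{-1}(\theta)$,

$$
\mathrm p_1(y;\theta)=\{\psi(r(y,\mu))-g_1(\mu)\}\,q''(\mu)\sqrt{V(\mu)}\big/F'(\mu). \tag{3}
$$

The definition of $g_1$ gives $\mathrm E\{\mathrm p_1(Y;Z^T\beta^*)\mid X\}=0$. The limit law involves the matrices

$$
\Omega_n=\mathrm E\{\mathrm p_1^2(Y;Z^T\beta^*)\,w^2(X)Z_{\mathrm I}Z_{\mathrm I}^T\},\qquad
H_n=\mathrm E\{\mathrm p_2(Y;Z^T\beta^*)\,w(X)Z_{\mathrm I}Z_{\mathrm I}^T\}.
$$

### 2.2 A general property of minimizers

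Let $D$ be a closed $L_1$ ball centered at $\beta^*$, or the whole space. Let $\beta$ be a local minimizer of the restriction of $\ell_n$ to $D$, possibly on the boundary, and put $u=\beta-\beta^*$.

Fix $j$ and replace $\beta_j$ by $\beta_j-tu_j$, where $0<t<1$. The new point lies in $D$. The loss changes by $-tu_j\,\partial_jL_n(\beta)+o(t)$. The penalty changes by exactly $-t\tau_j|u_j|$ if $j\in\mathrm{II}$, and by at most $t\tau_j|u_j|$ if $j\in\mathrm I$. The total change is non-negative for small $t$, so

$$
u_j\,\partial_jL_n(\beta)\le-\tau_j|u_j|,\qquad j\in\mathrm{II}, \tag{4}
$$

$$
u_j\,\partial_jL_n(\beta)\le\tau_j|u_j|,\qquad j\in\mathrm I. \tag{5}
$$

Inequality (4) forces $u_j=0$ whenever $|\partial_jL_n(\beta)|<\tau_j$. Once $u_{\mathrm{II}}=0$, summing (5) bounds $\|u\|_2$, and this bound places $\beta$ in the interior of $D$.

## 3 Robust estimation with large dimensions: $p_n\approx n$

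### 3.1 Consistency

Put $e_n=[\log\{2(p_n-s_n)\}/n]^{1/2}$. Our requirement on the penalty is

$$
a_n=O_{\mathrm P}(n^{-1/2}),\qquad \frac{b_n}{s_n/\sqrt n+e_n}\xrightarrow{\mathrm P}\infty. \tag{6}
$$

**Theorem 1** (*existence, sparsity and consistency*). *Assume Conditions* A *and* B1 *in Appendix* 1.1, *condition* (6), *and $s_n^4/n\to0$. Let*

$$
D_n=\{\beta:\|\beta-\beta^*\|_1\le\delta_n\},\qquad \delta_n=\min\{n^{-1/4},\,(s_nb_n/\sqrt n)^{1/2}\}.
$$

*With probability tending to one, $\ell_n$ has exactly one local minimizer $\widehat\beta$ in $D_n$, this point is interior to $D_n$, and $\widehat\beta_{\mathrm{II}}=0$. Moreover, $\|\widehat\beta-\beta^*\|_2=O_{\mathrm P}(\sqrt{s_n/n})$.*

Theorem 1 of ZZS assumes $a_n=O_{\mathrm P}(n^{-1/2})$, $\mathrm P(b_n>b)\to1$ for a constant $b>0$, $s_n^4/n\to0$, and $s_n(p_n-s_n)=o(n)$. The last two conditions give $s_n/\sqrt n+e_n\to0$. Thus (6) holds, and their theorem follows.

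### 3.2 Oracle property

Call $\widehat\beta$ a *$\sqrt{n/s_n}$-consistent local minimizer* if it is a local minimizer of $\ell_n$ with probability tending to one and $\|\widehat\beta-\beta^*\|_2=O_{\mathrm P}(\sqrt{s_n/n})$. Let

$$
d_n=\big(0,\tau_1\operatorname{sign}(\beta_1^*),\dots,\tau_{s_n}\operatorname{sign}(\beta_{s_n}^*)\big)^T.
$$

For asymptotic normality we assume, as ZZS do,

$$
s_n^5/n\to0,\qquad \min_{1\le j\le s_n}|\beta_j^*|\big/\sqrt{s_n/n}\to\infty. \tag{7}
$$

**Theorem 2** (*oracle property: $p_n\approx n$*). *Assume Condition* A, *and let $\widehat\beta$ be any $\sqrt{n/s_n}$-consistent local minimizer.*

(i) *If $b_n\sqrt{n/(s_np_n)}\xrightarrow{\mathrm P}\infty$, then $\mathrm P(\widehat\beta_{\mathrm{II}}=0)\to1$.*

(ii) *Suppose that $\mathrm P(\widehat\beta_{\mathrm{II}}=0)\to1$, whether by* (i) *or otherwise, and that Condition* B2 *and* (7) *hold. Let $k$ be fixed, and let $A_n$ be $k\times(s_n+1)$ matrices with $A_nA_n^T\to\mathbb G$. Then*

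$$
\sqrt n\,A_n\Omega_n^{-1/2}\{H_n(\widehat\beta_{\mathrm I}-\beta^*_{\mathrm I})+d_n\}\xrightarrow{\mathcal L}N(0,\mathbb G). \tag{8}
$$

**Remark 1.** This contains Theorem 2 of ZZS, with the same rates, centering and limit. It does not use their Condition A2, their bound on $\|H_n^{-1}\Omega_n\|$, or their hypothesis $s_n^2/n=O(1)$ in part (i).

### 3.3 Comparison with earlier proofs

(I) To prove existence, ZZS expand $\ell_n$ to third order on a Euclidean sphere in $\mathbb R^{p_n+1}$ and compare eleven terms in two cases. The mixed and inactive terms arise because sparsity is not yet available. Here (4) gives sparsity first, so these terms never appear. The $L_1$ radius controls every linear predictor without a factor $\sqrt{p_n}$, so the same proof serves for $p_n\gg n$.

(II) For a non-convex loss, a witness proof constructs a restricted minimizer, bounds its error and verifies strict dual feasibility. It must then show that the point is a local minimizer in the full space, and treat other local minimizers by a further argument; see Fan and Lv (2011, Theorem 1) and Loh (2017, proof of Theorem 2). We use gradient and curvature bounds of the same kind, but omit the restricted problem and the last two steps. Our point is a minimizer in all coordinates by construction, and (4)–(5) apply to every local minimizer.

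(III) The final step, from the estimating equation to (8), is the classical one.

## 4 Robust estimation with high dimensions: $p_n\gg n$

Theorem 1 involves $p_n$ only through $e_n$, and Theorem 2(ii) does not involve it. No new probability bound is therefore needed.

**Theorem 3** (*oracle property: $p_n\gg n$*). *Assume the hypotheses of Theorem* 1, *and let $\widehat\beta$ be the local minimizer given there, so that $\mathrm P(\widehat\beta_{\mathrm{II}}=0)\to1$.*

(i) *If $\mathrm p_2(y;\theta)\ge0$ for all $\theta$ and all $y$ in the range of $Y$, then $\widehat\beta$ is the unique global minimizer of $\ell_n$ with probability tending to one.*

(ii) *If Condition* B2 *and* (7) *hold, then* (8) *holds, whether or not the loss is convex.*

Theorem 6 of ZZS assumes $a_n=O_{\mathrm P}(n^{-1/2})$, $\sqrt n\,b_n/s_n\xrightarrow{\mathrm P}\infty$ and $\log(p_n-s_n)/(nb_n^2)\xrightarrow{\mathrm P}0$. Since $s_n\ge1$, these are together equivalent to (6). Their hypothesis $\log(p_n-s_n)=O(n)$ is not needed, and sparsity needs no lower bound on the non-zero coefficients.

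**Remark 2.** In stating Theorem 6, ZZS replace their Condition A5 by A5′, which drops the bounds on the derivatives of $\psi$. Their proof, however, invokes their Lemma 1 and Theorem 2, both of which assume A5. Appendix 1.2 shows that the statement with A5′ alone is false, so we keep the smoothness part of A5. We also admit $\psi(r)=r$, a choice that ZZS discuss for this theorem. For that choice, (8) is proved under a third-moment condition; the same appendix shows that second moments do not suffice.

## 5 Discussion

Existence, sparsity and consistency of the penalized robust-BD estimate all follow from moving one coordinate toward its true value. Only bounded covariates, a centered score, curvature on the true submodel and an envelope for three derivatives are used. The argument therefore applies to other losses that depend smoothly on a linear predictor.

ZZS leave the relaxation of convexity for $p_n\gg n$ to future work. Theorem 3(ii) provides it for a local minimizer, in the spirit of Loh (2017) for linear models. The ball $D_n$ depends on $\beta^*$, and without convexity we do not claim that a given algorithm finds this minimizer. As in ZZS, Condition A5 excludes the unsmoothed Huber function. Their results on weight selection, testing and classification are not treated here.

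## Appendix

### 1. Proofs and a counterexample

**Notations and symbols.** For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_{\min}$ the smallest eigenvalue. We write $\nabla_{\mathrm I}$ and $\nabla_{\mathrm{II}}$ for the blocks of the gradient, and $\nabla^2_{\mathrm I}$ for the $\mathrm I\times\mathrm I$ block of the Hessian. The letter $C$ denotes a constant that may change between occurrences. Constants and the functions $q,V,F,\psi,g_1$ do not depend on $n$.

### 1.1 Proofs of Theorems 1 to 3

The labels in Condition A are those of ZZS, with unused parts omitted.

**Condition A.**

- **A0.** $s_n\ge1$ and $p_n-s_n\ge1$.
- **A1.** $\|Z\|_\infty\le K$ almost surely, for a constant $K\ge1$.
- **A4.** There are a fixed compact interval $J_0$ and large enough open sets $O_n\ni\beta^*$ such that, almost surely, $Z^T\beta\in J_0$ for all $\beta\in O_n$.
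- **A5.** $0\le w\le C$, and $V$ is positive and twice continuously differentiable. Either $\psi$ is twice differentiable with $\psi(r)$, $(1+|r|)\psi'(r)$ and $(1+r^2)\psi''(r)$ bounded, or $\psi(r)=r$.
- **A6.** $q^{(4)}$ and $g_1''$ are continuous.
- **A7.** $F$ is a bijection from the open interval of means onto $\mathbb R$, $F'''$ is continuous, and $F'\ne0$.

Condition A4 is the boundedness of $F^{-1}(Z^T\beta)$ assumed in ZZS, written on the scale of the linear predictor. The words "large enough" matter only in Theorem 2(i), where they mean that $O_n$ contains $\widehat\beta$ with probability tending to one. Lemma 2 of ZZS needs such control on a whole Euclidean ball with radius of order $\sqrt{s_n/n}$. Everywhere else we use only $Z^T\beta^*\in J_0$.

**Condition B.** For a constant $c>0$:

- **B1.** $\lambda_{\min}(H_n)\ge c$.
- **B2.** $\lambda_{\min}(\Omega_n)\ge c$. If $\psi(r)=r$, also $\sup_n\mathrm E|Y|^3<\infty$.

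These eigenvalue bounds are contained in Conditions A5 and B5 of ZZS.

We use two standard facts about independent centered random vectors $\xi_1,\dots,\xi_n$.

- *Nemirovski's inequality* (Dümbgen et al., 2010, Corollary 3.5). In $\mathbb R^d$, $\mathrm E\|\sum_i\xi_i\|_\infty^2\le8\log(2d)\sum_i\mathrm E\|\xi_i\|_\infty^2$. For bounded $\psi$, Hoeffding's inequality and a union bound would serve equally well.
- *Lyapunov's central limit theorem* (a case of van der Vaart, 1998, Proposition 2.27). For a triangular array in a fixed $\mathbb R^k$, if $\sum_i\operatorname{cov}(\xi_i)\to\mathbb G$ and $\sum_i\mathrm E\|\xi_i\|_2^3\to0$, then $\sum_i\xi_i\xrightarrow{\mathcal L}N(0,\mathbb G)$.

One lemma collects the bounds on the derivatives of $L_n$.

**Lemma 1** (*derivative bounds*). *Under Condition* A, *there is $T_n=O_{\mathrm P}(1)$ such that, simultaneously for all $\beta=\beta^*+u$ with $\|u\|_1\le1$ or $\beta\in O_n$,*

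$$
\|\nabla_{\mathrm I}L_n(\beta^*)\|_2\le T_n\sqrt{s_n/n}, \tag{9}
$$

$$
\|\nabla_{\mathrm{II}}L_n(\beta)\|_\infty\le T_n(e_n+\|u\|_1), \tag{10}
$$

$$
\|\nabla_{\mathrm I}^2L_n(\beta)-H_n\|\le T_ns_n(n^{-1/2}+\|u\|_1). \tag{11}
$$

*Proof.* For these $\beta$, every $Z_i^T\beta$ lies in the compact interval $J=J_0+[-K,K]$. The residual $r=r(y,F^{-1}(\theta))$ has the form $\alpha(\theta)y+\gamma(\theta)$, where $\alpha>0$ and $\gamma$ are twice continuously differentiable. Its first two $\theta$-derivatives are thus at most $C(1+|y|)\le C(1+|r|)$ in absolute value on $J$. The functions $g_1(\mu)$ and $q''(\mu)\sqrt{V(\mu)}/F'(\mu)$ in (3) are also twice continuously differentiable in $\theta$. The chain rule and A5 now give

$$
w(X)\,|\mathrm p_k(Y;\theta)|\le M,\qquad \theta\in J,\quad k=1,2,3, \tag{12}
$$

where $M=C$ for bounded $\psi$, and $M=C(1+|Y|)$ for $\psi(r)=r$. In both cases $\mathrm EM^2\le C$, by (1) and A4. The sample mean $\overline M$ of $M$ is therefore $O_{\mathrm P}(1)$.

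Each entry of $\nabla L_n(\beta^*)$ and of $\nabla^2_{\mathrm I}L_n(\beta^*)-H_n$ is a centered average with variance at most $C/n$. Adding the variances gives (9) and

$$
\|\nabla^2_{\mathrm I}L_n(\beta^*)-H_n\|_F=O_{\mathrm P}(s_n/\sqrt n).
$$

Nemirovski's inequality gives $\|\nabla_{\mathrm{II}}L_n(\beta^*)\|_\infty=O_{\mathrm P}(e_n)$.

Finally, $|Z_i^Tu|\le K\|u\|_1$. By (12) and the mean value theorem, each entry of $\nabla L_n$ and $\nabla^2L_n$ changes by at most $K^3\overline M\|u\|_1$ between $\beta^*$ and $\beta$. This proves (10). It also proves (11), because the norm of a square matrix of order $s_n+1$ is at most $s_n+1$ times its largest absolute entry. □

**Proof of Theorem 1.** The hypotheses and the definition of $\delta_n$ give

$$
\delta_n\le1,\qquad s_n\delta_n\le s_nn^{-1/4}\to0,\qquad \frac{e_n+\delta_n}{b_n}\xrightarrow{\mathrm P}0,\qquad \frac{s_n/\sqrt n}{\delta_n}\xrightarrow{\mathrm P}0.
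$$

Put $\eta_n=\|\nabla_{\mathrm I}L_n(\beta^*)\|_2+\sqrt{s_n}\,a_n$, which is $O_{\mathrm P}(\sqrt{s_n/n})$ by (6) and (9). By (10), (11) and B1, with probability tending to one the following hold for all $\beta\in D_n$:

$$
\|\nabla_{\mathrm{II}}L_n(\beta)\|_\infty<b_n,\qquad
\lambda_{\min}\{\nabla^2_{\mathrm I}L_n(\beta)\}\ge\frac c2,\qquad
\frac{2\eta_n}{c}\sqrt{s_n+1}<\delta_n. \tag{13}
$$

We work on this event. Let $\beta=\beta^*+u$ be any local minimizer of the restriction of $\ell_n$ to $D_n$. One exists because $D_n$ is compact.

By (4) and the first bound in (13), $u_{\mathrm{II}}=0$. The second bound, followed by the sum of (5) over $j\in\mathrm I$ and the Cauchy–Schwarz inequality, gives

$$
\frac c2\|u\|_2^2\le u_{\mathrm I}^T\{\nabla_{\mathrm I}L_n(\beta)-\nabla_{\mathrm I}L_n(\beta^*)\}\le\eta_n\|u\|_2 .
$$

Hence $\|u\|_2\le2\eta_n/c$, which is the stated rate. By the third bound, $\|u\|_1\le\sqrt{s_n+1}\,\|u\|_2<\delta_n$. So $\beta$ is interior to $D_n$, and is an unconstrained local minimizer.

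This reasoning puts every local minimizer in $D_n$ into the convex set $D_n\cap\{\beta_{\mathrm{II}}=0\}$. On that set $\ell_n$ is strictly convex by (13), so there is only one. □

**Proof of Theorem 2.** Put $u=\widehat\beta-\beta^*$. Statements about $\widehat\beta$ below hold with probability tending to one.

(i) We have $\widehat\beta\in O_n$, $e_n\le\sqrt{p_n/n}$, and

$$
\|u\|_1\le\sqrt{p_n+1}\,\|u\|_2=O_{\mathrm P}(\sqrt{s_np_n/n}).
$$

By (10), $\|\nabla_{\mathrm{II}}L_n(\widehat\beta)\|_\infty<b_n$. Inequality (4), with $D$ the whole space, gives $u_{\mathrm{II}}=0$.

(ii) Now $u_{\mathrm{II}}=0$, so $\|u\|_1=O_{\mathrm P}(s_n/\sqrt n)=o_{\mathrm P}(1)$. By (7), $\widehat\beta_j$ is non-zero with the sign of $\beta^*_j$ for all $1\le j\le s_n$. Thus $\ell_n$ is differentiable in $\beta_{\mathrm I}$ at $\widehat\beta$, and $\nabla_{\mathrm I}L_n(\widehat\beta)+d_n=0$. Equivalently,

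$$
H_nu_{\mathrm I}+d_n=-\nabla_{\mathrm I}L_n(\beta^*)+\int_0^1\{H_n-\nabla^2_{\mathrm I}L_n(\beta^*+tu)\}\,u_{\mathrm I}\,dt .
$$

By (11) and (7), the integral has norm

$$
O_{\mathrm P}(s_n^2/\sqrt n)\,\|u\|_2=O_{\mathrm P}(s_n^{5/2}/n)=o_{\mathrm P}(n^{-1/2}).
$$

Since $\|A_n\Omega_n^{-1/2}\|\le C$, the left side of (8) equals $\sum_i\xi_i+o_{\mathrm P}(1)$, where

$$
\xi_i=-n^{-1/2}A_n\Omega_n^{-1/2}\,\mathrm p_1(Y_i;Z_i^T\beta^*)\,w(X_i)\,Z_{i,\mathrm I}.
$$

These vectors are independent and centered, and $\sum_i\operatorname{cov}(\xi_i)=A_nA_n^T\to\mathbb G$. By A1, (12) and B2,

$$
\sum_i\mathrm E\|\xi_i\|_2^3\le Cs_n^{3/2}n^{-1/2}\,\mathrm EM^3\to0 .
$$

Lyapunov's theorem gives (8). □

**Proof of Theorem 3.** In (i), $\ell_n$ is convex, so $\widehat\beta$ is a global minimizer. A second global minimizer would be joined to $\widehat\beta$ by a segment of minimizers. Since $\widehat\beta$ is interior to $D_n$, this would contradict the uniqueness in Theorem 1. Part (ii) is Theorem 2(ii) applied to $\widehat\beta$. □

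### 1.2 The counterexample in Remark 2

Take $F(\mu)=\mu$, $V=w=1$ and $q(\mu)=-\mu^2/2$. Let $p_n\ge2$ with $\log p_n=o(n)$, and let $X$ have independent coordinates uniform on $\{-1,1\}$. Let $Y=X_1+\varepsilon$, where $X_1$ here denotes the first coordinate, and $\varepsilon$ is symmetric, independent of $X$, and of variance one. Then $s_n=1$ and $g_1=0$. Put $\tau_1=0$ and $\tau_j=1$ for $j\ge2$, so that (6) and (7) hold and $d_n=0$.

Choose a smooth, even, positive, integrable function $h$ with $h(j)\ge j^4$ at every positive integer $j$; sufficiently narrow peaks achieve this. Then $\psi(r)=\int_0^rh(t)\,dt$ is smooth, odd and bounded, and $\mathrm p_2(y;\theta)=h(y-\theta)>0$. For $n\ge2$, let $|\varepsilon|=n$ with probability $n^{-3}$, and $|\varepsilon|=\sigma_n$ otherwise, where $\sigma_n^2=(1-n^{-1})/(1-n^{-3})\to1$. With $\mathbf I_2$ the identity matrix of order two,

$$
H_n=\mathrm E\{h(\varepsilon)\}\,\mathbf I_2,\qquad \mathrm E\{h(\varepsilon)\}\ge n,\qquad \Omega_n\to\psi(1)^2\,\mathbf I_2 .
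$$

All the printed hypotheses of Theorem 6 of ZZS hold.

Suppose that its conclusions held with $A_n=\mathbf I_2$. Then $u=\widehat\beta-\beta^*$ would satisfy $\|u\|_1=O_{\mathrm P}(n^{-3/2})$. With probability at least $1-n^{-2}$, every $|\varepsilon_i|$ equals $\sigma_n\le1$. The equation for the intercept is $\sum_i\psi(\varepsilon_i-Z_i^Tu)=0$, and $\psi$ is Lipschitz on $[-2,2]$. Hence

$$
n^{-1/2}\sum_i\psi(\varepsilon_i)=O_{\mathrm P}(n^{-1}).
$$

But this sum converges in law to $N(0,\psi(1)^2)$, a contradiction.

For $\psi(r)=r$, keep the same design, and let $|\varepsilon|=n$ with probability $n^{-2}$ and $\varepsilon=0$ otherwise. Then $H_n=\Omega_n=\mathbf I_2$. With probability tending to one, all errors vanish and $\widehat\beta=\beta^*$, so (8) fails. Second moments alone are therefore insufficient.
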